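\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Obs}{\mathit{Obs}}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\comp}{\mathit{comp}}
\newcommand{\Pref}{\mathrm{Pref}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\BE}{\mathrm{BE}}
\newcommand{\eps}{\varepsilon}

\title{Learning Implicit Domain Knowledge\\ from the Shortest Possible Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

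\begin{document}
\maketitle

\begin{abstract}
We study an agent that learns a deterministic, partially observable domain over a set $P$ of propositional symbols. Bolander, Gierasimczuk and Occhipinti Liberman showed that all implicit knowledge about such a domain can be learned from the set of all observation traces with $2^{2|P|}$ actions. We determine, for each individual domain, the exact trace length that is necessary and sufficient. We give a single learner that succeeds at this length on every domain, never answers incorrectly, and runs in time polynomial in its input. For each domain, the learner also succeeds on a sample whose size is within a factor $1+e(e+1)/2$ of the least size that any conclusive learner needs, where $e$ is the number of behaviourally distinct states minus the number of distinct observations. When $e=0$ the sample is exactly optimal. The learner represents implicit knowledge with at most $2^{|P|}$ states, whereas the behavioural equivalence domain used in the earlier work can be triply exponential in $|P|$.
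\end{abstract}

\section{Introduction}

This paper is about how much experience an agent needs before it can be certain that it has learned everything learnable about a partially observable domain. We first describe the problem and our results informally.

Imagine an agent that has pressed the buttons of an unfamiliar device for a while, and has found a small model that explains all it has seen. When may it stop? The device might be secretly counting button presses, and might behave differently after one particular long sequence. To count, however, the device needs states. If the agent knows that states are valuations of a set $P$ of propositional symbols, and that what it observes is true, then these extra states must be valuations that agree with its observations and are not already needed for other purposes. So the observations themselves limit how long a surprise can be postponed.

Bolander, Gierasimczuk and Occhipinti Liberman~\cite{BGO} formalised this learning task. They call \emph{implicit knowledge} whatever holds in all domains over $P$ that behave like the real one, and they represent it by the product of those domains, the \emph{behavioural equivalence domain}. Their main result on implicit knowledge~\cite[Theorem~2]{BGO} is a learner that constructs this product from all observation traces with $N^2$ actions, where $N=2^{|P|}$. They leave open the running time of learning and the search for a compact output. Classical automata theory already reduces the length to $2N-2$~\cite{Moore}, and conformance testing gives samples of roughly $k^{N-m+1}$ traces, up to factors polynomial in $m$, for $k$ actions and $m$ behaviourally distinct states~\cite{Vas,Chow}. These are worst-case bounds. On a given domain they can exceed what is needed by an exponential factor in length and a doubly exponential factor in size, as functions of $|P|$.

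We give bounds that hold domain by domain. To each domain $\D$ we associate two explicitly defined numbers $\lambda(\D)$ and $\nu(\D)$, and we present one polynomial-time learner with the following properties (Theorem~\ref{thm:main}).
\begin{itemize}
\item It learns the implicit knowledge about $\D$ from the traces with $\lambda(\D)$ actions. No learner can do so conclusively from shorter traces, however many it is given.
\item It needs only a selection of these traces, covering at most $(1+e(e+1)/2)\,\nu(\D)$ action sequences, where $e$ is $m$ minus the number of distinct observations. Every conclusive learner needs at least $\nu(\D)$.
\end{itemize}
For the light switch domain of~\cite{BGO}, the earlier theorem asks for $2^{64}$ traces with $64$ actions each. Our learner needs the observations after $49$ action sequences of length at most $7$, and neither number can be lowered.

Section~\ref{sec:domains} fixes the setting. Section~\ref{sec:knowledge} shows that implicit knowledge can be read off a small domain by bipartite matching, and that the behavioural equivalence domain is too large to be written out efficiently. Section~\ref{sec:lower} defines $\lambda$ and $\nu$ and proves the lower bounds. Section~\ref{sec:learner} presents the learner and the main theorem. We discuss related work in Section~\ref{sec:related} and remaining questions in Section~\ref{sec:final}.

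\section{Domains, samples and learners}\label{sec:domains}

We use the setting of~\cite{BGO}, with lighter notation. Fix nonempty finite sets $P$ of propositional symbols and $A$ of actions, and put $N=2^{|P|}$ and $k=|A|$. Elements of $A^*$ are called \emph{words}, and $\eps$ is the empty word. We write $A^{\le L}$ for the set of words of length at most $L$, and $\Pref(x)$ for the set of prefixes of a word or set of words $x$. Words are ordered by length, and then lexicographically.

An \emph{observation} is a pair $o=(o^+,o^-)$ of disjoint subsets of $P$, the symbols seen to be true and those seen to be false. We write it as a list of literals, or as $\top$ if both sets are empty. The valuations \emph{compatible} with $o$ are
\[
\comp(o)=\{v\subseteq P\mid o^+\subseteq v \text{ and } o^-\cap v=\emptyset\}.
\]

\begin{definition}
A \emph{domain} $\D=(S,T,s_0,\Obs)$ consists of a finite set $S$ of states, a function $T:S\times A\to S$, an initial state $s_0$ from which every state is reachable, and an observation $\Obs(s)$ for each state $s$. It is a domain \emph{over $P$} if $S\subseteq 2^P$ and $s\in\comp(\Obs(s))$ for all $s\in S$.
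\end{definition}

We write $s\cdot x$ for the state reached from $s$ by the word $x$, and put $\D[x]=s_0\cdot x$ and $\obs_\D(x)=\Obs(\D[x])$. Two domains are \emph{bisimilar} if $\obs_\D=\obs_{\D'}$; this agrees with the relational definition~\cite[Lemma~1]{BGO}. A \emph{homomorphism} is a map between domains that preserves the initial state, the transitions and the observations. Domains related by a homomorphism are bisimilar.

A word $w$ \emph{separates} states $s$ and $t$ if $\Obs(s\cdot w)\ne\Obs(t\cdot w)$. The least length of such a word is denoted $\sep(s,t)$. A domain is \emph{minimal} if any two distinct states are separated by some word. Identifying the states of $\D$ that no word separates gives \emph{the minimal domain} $\Q$ of $\D$. For every $\D'$ bisimilar to $\D$, the map $\D'[x]\mapsto\Q[x]$ is a surjective homomorphism, and it is an isomorphism if $\D'$ is minimal.

Throughout, $Q$ is the state set of $\Q$, and
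\[
m=|Q|,\qquad e=m-|\{\Obs(q)\mid q\in Q\}|.
\]
Thus $e=0$ exactly when the current observation and the action determine the next observation. In the terminology of~\cite{BGO}, this says that the compatibility domain is deterministic.

\begin{definition}[\cite{BGO}]
Let $\D$ be a domain over $P$, and let $\D_1,\dots,\D_n$ be all domains over $P$ bisimilar to it. The \emph{behavioural equivalence domain} $\BE(\D)$ has as states the tuples $(\D_1[x],\dots,\D_n[x])$ for $x\in A^*$. Its initial state is the tuple for $\eps$, actions are applied componentwise, and the tuple for $x$ has observation $\obs_\D(x)$. The \emph{implicit knowledge after $x$} is the epistemic model whose worlds are the valuations $\D_1[x],\dots,\D_n[x]$, all mutually indistinguishable. A domain is \emph{behaviourally correct with respect to implicit knowledge} about $\D$ if it is isomorphic to $\BE(\D)$.
\end{definition}

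An observation trace from $s_0$ records a word together with the observation after each of its prefixes. We store a set of traces as a tree, so that common prefixes appear once.

\begin{definition}
A \emph{sample} of $\D$ is a nonempty, finite, prefix-closed set $X\subseteq A^*$, with each $x\in X$ labelled by $\obs_\D(x)$. Its \emph{size} is $|X|$, and its \emph{depth} is the greatest length of a word in $X$. It is a \emph{definite finite tell-tale} (DFTT) for $\D$ if every domain over $P$ that gives the same observations on $X$ is bisimilar to $\D$.
\end{definition}

The input required in~\cite[Theorem~2]{BGO} is the sample $A^{\le N^2}$.

A \emph{conclusive learner} receives $P$, $A$ and a sample of an unknown domain $\D$ over $P$. It either returns ``undecided'', or \emph{answers} with a description of $\BE(\D)$ up to isomorphism. Such a learner can only answer on a DFTT. Indeed, if $\D'$ gives the same observations on the sample, the same answer must be correct for $\D'$. Then $\BE(\D)$ and $\BE(\D')$ are isomorphic, and so $\obs_\D=\obs_{\D'}$. Lower bounds for DFTTs therefore apply to all conclusive learners, whatever their running time.

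\section{Representing implicit knowledge}\label{sec:knowledge}

The minimal domain $\Q$ is a description of $\BE(\D)$: to expand it, list the domains over $P$ that have a homomorphism to $\Q$ and form their product. In this section we show that the agent can obtain its implicit knowledge without performing the expansion.

\subsection{Assigning valuations to states}

\begin{definition}
A list $o_1,\dots,o_t$ of observations, possibly with repetitions, \emph{fits} if there are pairwise distinct valuations $v_i\in\comp(o_i)$. It fits \emph{outside} $F\subseteq2^P$ if the $v_i$ can be chosen outside $F$. A list of states fits if the list of their observations does.
\end{definition}

Sublists of a fitting list fit. A domain is isomorphic to a domain over $P$ exactly when the list of all its states fits. If $\D$ is over $P$, then the states of $\Q$ fit, since we can pick one valuation from each class of identified states. In particular, $m\le N$.

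\begin{lemma}\label{lem:fit}
Whether $o_1,\dots,o_t$ fits outside $F$ can be decided in time polynomial in $t$, $|F|$ and $|P|$.
\end{lemma}
\begin{proof}
For each $i$, enumerate $\comp(o_i)\setminus F$, stopping when $t$ elements have been found or the set is exhausted. Call the resulting set $V_i$. Use bipartite matching to test whether the $V_i$ have distinct representatives. If they do, the list fits outside $F$. Conversely, suppose that the list fits outside $F$. Keep the chosen valuations for the indices with $|V_i|<t$, for which $V_i=\comp(o_i)\setminus F$. The other indices can then be served one by one, since each has $t$ candidates and fewer than $t$ are taken.
\end{proof}

\subsection{Implicit knowledge from the minimal domain}

A \emph{placement} is an injection $g:Q\to2^P$ with $g(q)\in\comp(\Obs(q))$ for all $q$. Define
\[
I(q)=\{g(q)\mid g\text{ is a placement}\}.
\]

\begin{proposition}\label{prop:knowledge}
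Let $\D$ be a domain over $P$ with minimal domain $\Q$.
\begin{enumerate}
\item[(i)] For every word $x$, the set of worlds of the implicit knowledge after $x$ is $I(\Q[x])$.
\item[(ii)] Each $I(q)$ equals $\comp(\Obs(q))\setminus F_q$ for a set $F_q$ of at most $m-1$ valuations. These sets can be computed in time polynomial in $m$ and $|P|$.
\item[(iii)] Given $\Q$, a word $a_1\cdots a_r$ and valuations $v_0,\dots,v_r$, one can decide in polynomial time whether some domain $\D'$ over $P$ bisimilar to $\D$ has $\D'[a_1\cdots a_i]=v_i$ for all $0\le i\le r$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Renaming the states of $\Q$ by a placement $g$ gives a domain over $P$ that is bisimilar to $\D$ and in which $x$ leads to $g(\Q[x])$. Conversely, let $\D'$ be over $P$ and bisimilar to $\D$, with homomorphism $\pi$ onto $\Q$. Choose $g(q)\in\pi^{-1}(q)$ for each $q$, taking $g(\Q[x])=\D'[x]$. This is a placement.

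(ii) Compute one placement $g$. If $v\in\comp(\Obs(q))$ is not among the $m-1$ values of $g$ on other states, then changing $g(q)$ to $v$ gives a placement, so $v\in I(q)$. Each remaining $v\in\comp(\Obs(q))$ lies in $I(q)$ exactly when $Q\setminus\{q\}$ fits outside $\{v\}$. Apply Lemma~\ref{lem:fit}.

(iii) Put $q_i=\Q[a_1\cdots a_i]$. We claim that $\D'$ exists exactly when:
\begin{itemize}
\item $v_i\in\comp(\Obs(q_i))$ for all $i$, and $v_i=v_j$ implies $q_i=q_j$;
\item for $i,j<r$, if $v_i=v_j$ and $a_{i+1}=a_{j+1}$, then $v_{i+1}=v_{j+1}$;
\item the states in $Q\setminus\{q_0,\dots,q_r\}$ fit outside $\{v_0,\dots,v_r\}$.
\end{itemize}
The conditions are necessary because $\D'$ is a deterministic domain over $P$ with a homomorphism onto $\Q$. Suppose they hold. Let $S'$ consist of the $v_i$ and the valuations provided by the last condition. This set comes with a surjection $\pi:S'\to Q$ such that $\pi(v_i)=q_i$. Give each $v\in S'$ the observation of $\pi(v)$, and let $a_{i+1}$ lead from $v_i$ to $v_{i+1}$. For every other pair $(v,a)$, choose any successor in $\pi^{-1}(\pi(v)\cdot a)$. The part reachable from $v_0$ is a domain over $P$ on which $\pi$ is a homomorphism. This proves the claim, and Lemma~\ref{lem:fit} gives the time bound.
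\end{proof}

Part (i) recovers the epistemic model at each state of $\BE(\D)$. Part (iii) recovers the way in which its worlds are linked over time.

The knowledge can also be expressed by event models of dynamic epistemic logic. Following~\cite{BGO}, we identify a connected epistemic model with its set of valuations. An event has a precondition and a postcondition that sets some symbols to true or false. When all events are indistinguishable, the product update consists of the results of applying each event to each world that satisfies its precondition.

\begin{corollary}\label{cor:del}
With $\lceil\log_2m\rceil$ fresh symbols, one can construct from $\Q$ an epistemic model and event models $(\mathcal E_a)_{a\in A}$, each with at most $mN$ events, such that updating along any word $x$ and then forgetting the fresh symbols gives the implicit knowledge after $x$.
\end{corollary}
\begin{proof}
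Give the states $q$ distinct valuations $\gamma(q)$ of the fresh symbols, and put $M_q=\{v\cup\gamma(q)\mid v\in I(q)\}$. This set is nonempty. For each $q\in Q$ and $v\in I(q\cdot a)$, let $\mathcal E_a$ contain an event that requires the fresh symbols to have value $\gamma(q)$ and sets the whole valuation to $v\cup\gamma(q\cdot a)$. Make all events indistinguishable. The update of $M_q$ with $\mathcal E_a$ is $M_{q\cdot a}$. Start from $M_{\Q[\eps]}$ and apply Proposition~\ref{prop:knowledge}(i).
\end{proof}

\begin{example}\label{ex:door}
The door knocking domain of~\cite{BGO} has one action $a$ and two symbols, here called $p$ and $c$. Its states $q_0,q_1,q_2$ form a cycle, with observations $c$, $c$ and $\neg c$. We get $I(q_0)=I(q_1)=\comp(c)$ and $I(q_2)=\comp(\neg c)$. A product update depends only on the model being updated, so no event model over $P$ turns $I(q_0)$ into $I(q_1)$ and also $I(q_1)$ into $I(q_2)$. Fresh symbols are therefore unavoidable in Corollary~\ref{cor:del}.
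\end{example}

\subsection{The size of the behavioural equivalence domain}

The closing section of~\cite{BGO} estimates the number of states of $\BE(\D)$ as $O(2^{|P|})$. It can be much larger. We call the one-state domain with observation $\top$ the \emph{blind domain}. The lower bound below follows the argument used by Biringer et al.~\cite{BBKM} for intersections of subgroups of a free group.

\begin{proposition}\label{prop:huge}
Fix $k\ge2$, and let $\beta$ be the greatest number of states of $\BE(\D)$ for a domain $\D$ over $P$. Then $\log_2\log_2\beta=(k-1)N\log_2N+O(N)$.
\end{proposition}
\begin{proof}
There are $j^{kj}$ transition functions on $\{1,\dots,j\}$. Those for which all states are reachable from state $1$ have no nontrivial automorphism fixing $1$. They therefore fall into at most $j^{kj}/(j-1)!$ isomorphism classes. Summing over $j\le N$ gives at most $t=N^23^NN^{(k-1)N}$ classes. A state of $\BE(\D)$ is determined by one component from each class that occurs, so $\beta\le N^t$.

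For the lower bound we use two results. Dixon~\cite{Dixon} proved that the proportion of pairs of elements that generate the alternating group $G$ on $N$ points tends to $1$. Hall~\cite{Hall} proved that if $t$ generating $k$-tuples of a finite non-abelian simple group $G$ lie in different orbits of $\mathrm{Aut}(G)$, then combining them coordinatewise gives $k$ generators of $G^t$. For $N\ge7$ our group is simple and $|\mathrm{Aut}(G)|=N!$. For large $N$ we may thus take $t\ge\frac12(N!/2)^k/N!$. Each tuple defines a domain on $2^P$, with initial state $\emptyset$ and all observations $\top$. These domains are all bisimilar to the blind domain. Every element of the finite group $G^t$ is a product of the generators, so all $N^t$ combinations of their states are reachable. Hence $\beta\ge N^t$, and Stirling's formula completes the proof.
\end{proof}

No learner can therefore list the states of $\BE(\D)$ in polynomial time, even relative to the input $A^{\le N^2}$. Our learner will return $\Q$.

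\section{The observations required for learning}\label{sec:lower}

\subsection{The core of a domain}

We now make precise the idea that a domain has limited room for hidden states.

\begin{definition}\label{def:room}
Let $\Hyp$ be a domain whose states fit. If $\Hyp$ is not the blind domain, it \emph{has room for} a list $q_1,\dots,q_r$ of its states if the list of all its states, followed by $q_1,\dots,q_r$, fits. The blind domain has room for such a list if $r\le N-2$.
\end{definition}

The exception sets aside one valuation for a state in which something is observed. Without such a state, no domain can behave differently from the blind one. In both cases, having room for a list implies having room for its sublists.

An \emph{access set} for $\Hyp$ is a prefix-closed set $B$ containing exactly one word leading to each state. The least words leading to the states form an access set, which we call \emph{canonical}.

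\begin{definition}\label{def:core}
Let $B$ be an access set for a domain $\Hyp$ whose states fit. Put
\begin{align*}
U(\Hyp,B)&=\{u\in A^*\mid \Hyp\text{ has room for the list }(\Hyp[y])_{y\in\Pref(u)\setminus B}\},\\
C(\Hyp,B)&=\{\eps\}\cup\{ua\mid u\in U(\Hyp,B),\ a\in A\}.
\end{align*}
We call $C(\Hyp,B)$ the \emph{core}.
\end{definition}

Both sets are prefix-closed, and $B\subseteq U(\Hyp,B)\subseteq C(\Hyp,B)$. If $u\in U(\Hyp,B)$, then $|B\cup\Pref(u)|\le N$. Words in the core therefore have length at most $N$.

\begin{definition}\label{def:numbers}
Let $\D$ be a domain over $P$, let $B$ be the canonical access set of its minimal domain $\Q$, and write $U=U(\Q,B)$ and $C=C(\Q,B)$. For $q\in Q$, let $\sigma(q)=\max_{z\in Q\setminus\{q\}}\sep(q,z)$, with $\sigma(q)=0$ if $m=1$. Define
\[
\lambda(\D)=\max_{x\in C}\bigl(|x|+\sigma(\Q[x])\bigr),
\qquad
\nu(\D)=|C|=k|U|+1.
\]
\end{definition}

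\begin{example}\label{ex:light}
The light switch domain of~\cite{BGO} is over $P=\{l,r,s\}$. Its states $q_0,q_1,q_2,q_3$ have observations $\neg r\neg s$, $\neg rs$, $lr$ and $\neg lr$, so $e=0$. The action $\mathsf f$ (flip) exchanges $q_0$ with $q_1$ and fixes the other states. The action $\mathsf m$ (move) exchanges $q_0$ with $q_3$, and $q_1$ with $q_2$. The states thus lie on a line $q_3,q_0,q_1,q_2$.

The four sets of compatible valuations are disjoint and have two elements each. So the domain has room exactly for the lists without repetitions. We have $B=\{\eps,\mathsf f,\mathsf m,\mathsf{fm}\}$, and the words that leave $B$ in their last step are $\mathsf{ff}$, $\mathsf{mf}$, $\mathsf{mm}$, $\mathsf{fmf}$ and $\mathsf{fmm}$. Each has four continuations that repeat no state, counting the empty one. Hence $|U|=4+5\cdot4=24$ and $\nu(\D)=49$. The longest word in $U$ is $\mathsf{fmfmfm}$, so $\lambda(\D)=7$.

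The domain of Example~\ref{ex:door} has no room for another copy of $q_0$. There $U=B=\{\eps,a,aa\}$, and $\lambda(\D)=|aaa|+\sigma(q_0)=4$.
\end{example}

\begin{example}\label{ex:gap}
Suppose that all symbols are observed in every state but one. In the remaining state nothing is observed, and every action leads out of it. Then $e=0$. There is no room for another copy of a fully observed state, so $U\subseteq B\cup BA$. This gives $\lambda(\D)\le m+1$ and $\nu(\D)\le k^2m+k+1$, however large $P$ is. The test suite of~\cite{Vas,Chow} for machines with $N$ states contains all words of length $N-m+1$.
\end{example}

\subsection{Locks}

To prove lower bounds, we construct domains that imitate $\D$ until a particular path has been followed. They are versions of Moore's combination locks~\cite{Moore}. We keep the notation of Definition~\ref{def:numbers}.

The \emph{edges} of a domain are the pairs $(q,a)$, with source $q$, label $a$ and target $q\cdot a$, together with a \emph{start edge} $\iota$. The start edge has no source or label, and its target is the initial state. A \emph{path} is a sequence $f_0\cdots f_r$ of edges, with $r\ge0$, in which the target $q_i$ of $f_{i-1}$ is the source of $f_i$ for $1\le i\le r$. Its \emph{inner states} are $q_1,\dots,q_r$. The \emph{run} of a word is the path that begins with $\iota$ and then follows the letters of the word.

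A \emph{lock} is a path in $\Q$ such that $\Q$ has room for its inner states. Every single edge is a lock, and every nonempty suffix of a lock is a lock.

\begin{lemma}\label{lem:lock}
Let $\rho$ be a lock whose last edge has target $q$. There is a domain $\D_\rho$ over $P$, not bisimilar to $\D$, with the following property. Every word on which $\D_\rho$ and $\D$ give different observations has the form $yw$, where the run of $y$ in $\Q$ ends with $\rho$ and $|w|\ge\sigma(q)$.
\end{lemma}
\begin{proof}
Let $\rho=f_0\cdots f_r$, with $f_i=(q_i,a_i)$ for $i\ge1$, and put $\ell=\sigma(q)$. We first choose a state $z$ with $\sep(q,z)=\ell$. If $m\ge2$, there is one in $Q$. If $m=1$, we adjoin a new state $z$ that is fixed by all actions. Its observation is $\top$ if $\Obs(q)\ne\top$, and is some symbol $p\in P$ otherwise. Put $Q'=Q\cup\{z\}$.

Add new states $t_1,\dots,t_r$ to $Q'$. Let $\pi(t_i)=q_i$, and let $\pi$ be the identity on $Q'$. To begin with, give $t_i$ the same observation and the same successors as $q_i$. Then, writing $t_{r+1}$ for $z$, redirect $f_0$ to $t_1$, and redirect $(t_i,a_i)$ to $t_{i+1}$ for $1\le i\le r$. Call the last of these $r+1$ edges \emph{faulty}, and call the resulting system $\mathcal F$. The map $\pi$ preserves observations, and it preserves the target of every edge except the faulty one.

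The states of $\mathcal F$ fit. For $m\ge2$ this is the definition of a lock. If $m=1$ and $\Q$ is not blind, all states other than $z$ can be placed inside $\comp(\Obs(q))\ne2^P$, and $z$ can be placed outside it. If $\Q$ is blind, we give $z$ the valuation $\{p\}$ and give the other $r+1\le N-1$ states any other distinct valuations. The reachable part of $\mathcal F$ is therefore isomorphic to a domain over $P$, which we take as $\D_\rho$.

\medskip
\noindent\emph{Claim 1.} If $|w|\le\ell$, then $w$ gives the same observation from a state $t$ in $\mathcal F$ as it gives from $\pi(t)$ under the original transitions on $Q'$.

\smallskip
\noindent\emph{Proof of Claim 1.} We use induction on $|w|$, the case $w=\eps$ being clear. Let $w=aw'$, and let $t'$ be the $a$-successor of $t$ in $\mathcal F$. By the induction hypothesis, it suffices to show that $w'$ does not separate $\pi(t')$ from $\pi(t)\cdot a$ under the original transitions. If $(t,a)$ is not faulty, these states are equal. If it is faulty, they are $z$ and $q$, and $|w'|<\ell=\sep(q,z)$. This proves the claim.

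\medskip
A word whose run in $\mathcal F$ avoids the faulty edge gives the same observation in $\mathcal F$ and $\Q$. Write any other word as $yw$, where the run of $y$ in $\mathcal F$ ends with the first use of the faulty edge. For $1\le i\le r$, the only edge into $t_i$ is the redirected one. This run therefore ends with the $r+1$ redirected edges. Applying $\pi$ up to the source of its last edge, we see that the run of $y$ in $\Q$ ends with $\rho$. So $y$ leads to $z$ in $\mathcal F$ and to $q$ in $\Q$. By Claim~1, for $|w|\le\ell$ the two systems disagree on $yw$ exactly when $w$ separates $z$ from $q$. In particular, they agree if $|w|<\ell$.

They disagree on $yw$ for some $w$ of length $\ell$, provided that such a $y$ exists. If $f_0=\iota$, take $y=a_1\cdots a_r$. Otherwise, take a shortest word leading to the source of $f_0$ in $\Q$. Its run avoids $f_0$, so it has the same run in $\mathcal F$. Appending the labels of $\rho$ gives $y$. Hence $\D_\rho$ is not bisimilar to $\D$.
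\end{proof}

\subsection{Lower bounds for every domain}

By Lemma~\ref{lem:lock}, a DFTT must pass through every lock. One word can complete several locks at once, but only if they are suffixes of one another. Call a lock \emph{maximal} if it is not a proper suffix of another lock. The core is built by extending words to the right, and maximal locks by extending paths to the left. The next lemma shows that the two constructions give the same count.

\begin{lemma}\label{lem:count}
The number of maximal locks is exactly $\nu(\D)$.
\end{lemma}
\begin{proof}
Arrange the finitely many locks in a forest, in which the parent of $f_0f_1\cdots f_r$ is $f_1\cdots f_r$. The roots are the $km+1$ single edges, and the leaves are the maximal locks.

Call an edge \emph{basic} if it is the last edge of the run of a word in $B$. Thus $\iota$ is basic, and for $b\in B$ the edge $(\Q[b],a)$ is basic exactly when $ba\in B$. Every state is the target of exactly one basic edge.

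Suppose that a lock $\rho$ has a child, and let $q$ be the source of its first edge. The paths $f\rho$, where $f$ ranges over the edges into $q$, all have the same inner states. They are therefore all children of $\rho$, and exactly one of them begins with a basic edge. In a finite forest, the number of leaves is the number of roots plus the sum, over the nodes with children, of the number of children minus one. Hence there are $km+1+n$ maximal locks, where $n$ counts the locks $f_0\cdots f_r$ with $r\ge1$ and $f_0$ not basic.

A path with $r\ge1$ and $f_0$ not basic is specified by the word $b\in B$ leading to its source and by its labels $a_0,\dots,a_r$, subject to $ba_0\notin B$. Put $u=ba_0\cdots a_{r-1}$. Then $u\notin B$, and $b$ is the longest prefix of $u$ in $B$. This gives a bijection between such paths and the pairs $(u,a_r)\in(A^*\setminus B)\times A$. The inner states of the path are the $\Q[y]$ with $y\in\Pref(u)\setminus B$, so the path is a lock exactly when $u\in U$. It follows that $n=k(|U|-m)$, and the number of maximal locks is $k|U|+1$.
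\end{proof}

\begin{proposition}\label{prop:lower}
Every DFTT for a domain $\D$ over $P$ has depth at least $\lambda(\D)$ and size at least $\nu(\D)$.
\end{proposition}
\begin{proof}
Let $X$ be a DFTT. For each lock $\rho$, it contains a word on which $\D$ and $\D_\rho$ disagree. By Lemma~\ref{lem:lock}, this word has the form $y_\rho w_\rho$, where the run of $y_\rho$ ends with $\rho$ and $|w_\rho|\ge\sigma(\Q[y_\rho])$. Since $X$ is prefix-closed, $y_\rho\in X$.

If two locks are suffixes of the same run, then one is a suffix of the other. The words $y_\rho$ for maximal locks $\rho$ are therefore distinct, and $|X|\ge\nu(\D)$ by Lemma~\ref{lem:count}.

For the depth, let $x\in C$. If $x=\eps$, take $\rho=\iota$. Otherwise, write $x=ua$ with $u\in U$, let $b$ be the longest prefix of $u$ in $B$, and let $\rho$ consist of the last $|x|-|b|$ edges of the run of $x$. This is a lock because $u\in U$. It starts at $\Q[b]$, and no word shorter than $b$ leads there. In both cases $|y_\rho|\ge|x|$ and $\Q[y_\rho]=\Q[x]$. Hence $|y_\rho w_\rho|\ge|x|+\sigma(\Q[x])$. Taking the maximum over $x\in C$ gives the result.
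\end{proof}

\section{Learning from the shortest possible traces}\label{sec:learner}

\subsection{A polynomial-time conclusive learner}

Two words $x,y$ of a sample $X$ are \emph{apart} if there is a word $w$ such that $xw$ and $yw$ are in $X$ and have different labels~\cite{Lsharp}. Words that are apart lead to different states in every domain that agrees with the sample.

Algorithm~\ref{alg} collects pairwise apart words and uses them as the states of a hypothesis. It then checks that the sample covers the core of the hypothesis and confirms it there. The algorithm is given none of $m$, $\lambda(\D)$ and $\nu(\D)$.

\begin{algorithm}[ht]
\Input{$P$, $A$, and a sample $X$ of an unknown domain over $P$}
\Output{a domain $\Hyp$, or ``undecided''}
$B:=\{\eps\}$\;
\While{some word in $BA\cap X$ is apart from every word in $B$}{
add the least such word to $B$\;}
\lIf{$BA\not\subseteq X$}{\Return ``undecided''}
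let $\Hyp$ have state set $B$ and initial state $\eps$; the observation of $b$ is its label, and the $a$-successor of $b$ is the least word in $B$ that is not apart from $ba$\;
generate $C(\Hyp,B)$ breadth first, and \Return ``undecided'' as soon as a word outside $X$ appears\;
\If{for all $x,y\in C(\Hyp,B)$: $x$ and $y$ are apart iff $\Hyp[x]\ne\Hyp[y]$}{\Return $\Hyp$\;}
\Return ``undecided''\;
\caption{$\textsc{CoreLearner}(P,A,X)$}\label{alg}
\end{algorithm}

The steps are well defined. The set $B$ is prefix-closed, and its words are pairwise apart. The successors in $\Hyp$ exist by the exit condition of the loop. If $ba\in B$, then the $a$-successor of $b$ is $ba$ itself. Hence $\Hyp[b]=b$ for all $b\in B$, and $B$ is an access set for $\Hyp$. The words in $B$ lead to distinct valuations in the real domain, so the states of $\Hyp$ fit.

\begin{lemma}\label{lem:sound}
On any sample $X$ of a domain $\D$ over $P$, Algorithm~\ref{alg} runs in time polynomial in $|X|$, $|P|$ and $k$. If it returns a domain $\Hyp$, then $\Hyp$ is isomorphic to the minimal domain of $\D$.
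\end{lemma}
\begin{proof}
Apartness can be computed for all pairs by inspecting $X$, and the loop runs at most $|X|$ times. At most $|X|+1$ words of the core are generated. Testing a word of $X$ for membership in $U(\Hyp,B)$ involves a list of at most $|X|$ observations, so Lemma~\ref{lem:fit} applies. This proves the time bound.

Suppose that $\Hyp$ is returned. In this proof, write $U=U(\Hyp,B)$ and $C=C(\Hyp,B)$. By the final test, a word $x\in C$ is not apart from the word $\Hyp[x]\in B$, so the two have the same label. Hence
\begin{equation}\label{eq:agree}
\obs_\D(x)=\obs_\Hyp(x)\qquad\text{for all }x\in C.
\end{equation}
If $\Hyp$ is the blind domain, then $C=A^{\le N-1}$. These words reach every state of $\D$, so all observations of $\D$ are $\top$ and we are done. Assume from now on that $\Hyp$ is not the blind domain.

\medskip
\noindent\emph{Claim 1.} Every state $s$ of $\D$ equals $\D[u]$ for some $u\in U$.

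\smallskip
\noindent\emph{Proof of Claim 1.} Choose $b\in B$ and $a_1,\dots,a_r$ with $\D[ba_1\cdots a_r]=s$ and with $r$ as small as possible. Put $u_i=ba_1\cdots a_i$. By minimality, the valuations $\D[u_1],\dots,\D[u_r]$ are pairwise distinct, and none of them equals $\D[b']$ for any $b'\in B$. In particular, $\Pref(u_i)\setminus B=\{u_1,\dots,u_i\}$.

We show by induction that $u_i\in U$. This holds for $u_0=b$. If $u_{i-1}\in U$, then $B\cup\{u_1,\dots,u_i\}\subseteq C$. The valuations $\D[x]$, for $x$ in this set, are pairwise distinct. By~\eqref{eq:agree}, each $\D[x]$ is compatible with $\obs_\Hyp(x)$. They thus witness that $\Hyp$ has room for $\Hyp[u_1],\dots,\Hyp[u_i]$, and so $u_i\in U$. Taking $i=r$ proves the claim.

\medskip
Define $\pi(\D[x])=\Hyp[x]$ for $x\in C$. This is well defined: if $\Hyp[x]\ne\Hyp[y]$, then $x$ and $y$ are apart, and so $\D[x]\ne\D[y]$. By Claim~1, $\pi$ is defined on all states. It preserves the initial state, and by~\eqref{eq:agree} it preserves observations. For $u\in U$ and $a\in A$ we have $ua\in C$, so
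\[
\pi(\D[u]\cdot a)=\Hyp[ua]=\pi(\D[u])\cdot a.
\]
Thus $\pi$ is a homomorphism, and $\Hyp$ is bisimilar to $\D$. In particular, $\Hyp$ agrees with the whole sample. Its states are pairwise apart words, so it is minimal.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $\D$, $\Q$ and $C$ be as in Definition~\ref{def:numbers}. Suppose that a sample $X$ of $\D$ contains $C$, and that any $x,y\in C$ with $\Q[x]\ne\Q[y]$ are apart. Then Algorithm~\ref{alg} answers on $X$.
\end{lemma}
\begin{proof}
Two words of $C$ are apart exactly when they lead to different states of $\Q$. Let $b_1<\dots<b_m$ be the canonical access set. Suppose that the loop has reached $B=\{b_1,\dots,b_j\}$, as it has initially for $j=1$. Then $BA\subseteq C$, so the candidates in the loop are the words of $BA$ that lead to a state not yet represented in $B$. If $j=m$, there are none. If $j<m$, then $b_{j+1}$ is the least of all words leading to such a state. It belongs to $BA$, since the canonical access set is prefix-closed, and so it is added next.

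The loop therefore ends with the canonical access set. The map $b\mapsto\Q[b]$ is then an isomorphism from $\Hyp$ to $\Q$. Hence $C(\Hyp,B)=C$, and all tests succeed.
\end{proof}

\subsection{Optimality of the learner}

To meet the hypothesis of Lemma~\ref{lem:complete}, we append separating words to the core. We use the following form of a standard fact (see~\cite{Moore,SMJ}).

\begin{lemma}\label{lem:sep}
There is a set $W$, consisting of $\eps$ and at most $e$ other words, that contains a shortest separating word for each pair of distinct states of $\Q$. Its words have length at most $e$, and $|\Pref(W)|\le1+e(e+1)/2$.
\end{lemma}
\begin{proof}
Start with $W_0=\{\eps\}$. While some pair of distinct states is not separated by any word in $W_j$, let $w_{j+1}$ be a shortest word that separates any such pair, and put $W_{j+1}=W_j\cup\{w_{j+1}\}$. The first word to separate a given pair is then a shortest one for that pair. The set $W_0$ divides $Q$ into $m-e$ classes, and each step increases the number of classes. So there are at most $e$ steps.

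We show by induction that $|w_j|\le j$. Let $w_{j+1}=aw'$ separate states $q,q'$ that $W_j$ does not separate. The shorter word $w'$ separates $q\cdot a$ from $q'\cdot a$. By the choice of $w_{j+1}$, some $w\in W_j$ does so too. Then $aw$ separates $q$ from $q'$, and hence $|w_{j+1}|\le|w|+1\le j+1$. Summing the lengths bounds the number of prefixes.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} is a conclusive learner that runs in time polynomial in the size of its input. For every domain $\D$ over $P$, the following hold.
\begin{enumerate}
\item[(a)] \emph{Correctness.} Any answer on a sample of $\D$ is the minimal domain of $\D$, up to isomorphism. It expands to a domain that is behaviourally correct with respect to implicit knowledge about $\D$. The implicit knowledge after any word can be computed from it in polynomial time, in the form given by Proposition~\ref{prop:knowledge}(ii).
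\item[(b)] \emph{Length of traces.} For every $L\ge0$, the following are equivalent:
\begin{enumerate}
\item[(i)] some conclusive learner answers on some sample of $\D$ of depth at most $L$;
\item[(ii)] $L\ge\lambda(\D)$;
\item[(iii)] Algorithm~\ref{alg} answers on the set of all observation traces with $L$ actions.
\end{enumerate}
\item[(c)] \emph{Size of samples.} No conclusive learner answers on a sample of $\D$ of size less than $\nu(\D)$. There is a sample $X_\D$ of depth $\lambda(\D)$, with
\[
|X_\D|\le\Bigl(1+\frac{e(e+1)}2\Bigr)\nu(\D),
\]
such that Algorithm~\ref{alg} answers on every sample of $\D$ that contains $X_\D$. If $e=0$, then $X_\D$ is the core, and it has both the least size and the least depth among all DFTTs for $\D$.
\end{enumerate}
\end{theorem}
\begin{proof}
The opening statement and (a) follow from Lemma~\ref{lem:sound}, the expansion described at the start of Section~\ref{sec:knowledge}, and Proposition~\ref{prop:knowledge}.

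A conclusive learner answers only on DFTTs. Proposition~\ref{prop:lower} therefore gives the lower bound in (c), and shows that (i) implies (ii).

Take $W$ from Lemma~\ref{lem:sep}, and define
\[
X_\D=\{xw\mid x\in C,\ w\in\Pref(W),\ |xw|\le\lambda(\D)\}.
\]
This set is prefix-closed, contains $C$, and has at most $|C|\cdot|\Pref(W)|$ elements. Let $x,y\in C$ lead to different states of $\Q$, and let $w\in W$ be a shortest word separating those states. Then $|w|\le\sigma(\Q[x])$ and $|w|\le\sigma(\Q[y])$. By the definition of $\lambda(\D)$, both $xw$ and $yw$ lie in $X_\D$. So $x$ and $y$ are apart in every sample of $\D$ containing $X_\D$, and by Lemma~\ref{lem:complete} the algorithm answers on each such sample. In particular, $X_\D$ is a DFTT, and its depth is exactly $\lambda(\D)$ by Proposition~\ref{prop:lower}. If $e=0$, then $W=\{\eps\}$ and $X_\D=C$. This proves (c).

If $L\ge\lambda(\D)$, then $X_\D\subseteq A^{\le L}$, so (ii) implies (iii). Finally, (iii) implies (i) because the algorithm is a conclusive learner.
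\end{proof}

\subsection{Worst cases}

Maximising over domains recovers the classical orders of magnitude~\cite{Moore,Vas}. The values below should be compared with the depth $N^2$ and the size greater than $k^{N^2}$ required in~\cite{BGO}.

\begin{corollary}\label{cor:worst}
The greatest value of $\lambda(\D)$ for a domain over $P$ is $2N-2$. If $k\ge2$, then $|X_\D|\le16k^{N-1}$ for every $\D$, and some domain has no DFTT of size less than $k^{N-1}$.
\end{corollary}
\begin{proof}
Words in the core have length at most $N$, so $\lambda(\D)\le N+e$ by Lemma~\ref{lem:sep}. If $m=1$, then $e=0$. Otherwise $\Q$ has at least two observations, and $e\le m-2$. Hence $\lambda(\D)\le2N-2$.

For equality, take states $0,\dots,N-1$, with initial state $0$, observation $p$ in state $N-1$, and observation $\top$ elsewhere. These states fit. Let every action lead from $i$ to $i+1$ for $i<N-1$. From $N-1$, let every action lead to $0$ in one domain and to $1$ in another. The two domains first disagree after $2N-2$ actions, so neither has a DFTT of smaller depth.

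Now let $k\ge2$. If $m=1$, then $X_\D=C\subseteq A^{\le N-1}$, with equality for the blind domain. The size of $A^{\le N-1}$ lies between $k^{N-1}$ and $2k^{N-1}$. If $m\ge2$, then $C\subseteq BA^{\le N-m+1}$ and $1+e(e+1)/2\le m^2/2$. Hence
\[
|X_\D|\le m^3k^{N-m+1}\le m^32^{2-m}k^{N-1}\le16k^{N-1}.\qedhere
\]
\end{proof}

The lower bound $\nu(\D)$ is attained whenever $e=0$. The upper bound in Theorem~\ref{thm:main}(c) is attained too, up to a constant factor. We show this by adapting Vasilevskii's cubic lower bound~\cite{Vas} to our setting and measure of size.

\begin{proposition}\label{prop:sharp}
If $|P|\ge2$ and $k\ge2$, there is a domain $\D$ over $P$ with $e=N-2$ for which every DFTT has size at least $e^2\nu(\D)/64$.
\end{proposition}
\begin{proof}
Put $r=N/2$, and pick distinct actions $\mathsf a$ and $\mathsf b$. Take states $g_1,\dots,g_r$, $h_1,\dots,h_{r-1}$ and $z$, with $g_1$ initial. The action $\mathsf a$ leads from $g_i$ to $g_{i+1}$ and from $h_i$ to $h_{i+1}$, where these exist. The action $\mathsf b$ leads from $g_r$ to $h_1$. All other transitions lead to $z$. The observation is $p$ in $h_{r-1}$ and $\top$ elsewhere, so the $N$ states fit. Each state other than $z$ has a unique word leading to $h_{r-1}$, and these words are distinct. The domain is thus minimal, with $m=N$, $e=N-2$, $U=B$ and $\nu(\D)=kN+1$.

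There are $(k-1)(N-1)-1\ge kN/4$ edges $f=(t,c)$ into $z$ with $t\ne z$ and $c\ne\mathsf a$. For such an edge and for $1\le i\le r$, redirect $f$ to $g_i$. All states remain reachable, and the new domain is not bisimilar to $\D$. A DFTT must contain a word on which the two disagree. This word uses $f$, after which $\D$ stays in $z$, so it must lead to $h_{r-1}$ in the new domain. Looking at the last use of $f$ in the new domain, we see that the word ends with $c\,\mathsf a^{r-i}\,\mathsf b\,\mathsf a^{r-2}$.

Delete the last $j$ letters, where $0\le j\le r-2$. The resulting word is still in the DFTT. It determines $f$, as the edge by which its run in $\D$ enters $z$. It also determines $i$ and $j$, through the numbers of consecutive letters $\mathsf a$ just before and just after its last $\mathsf b$. The DFTT therefore has size at least $(kN/4)\,r(r-1)\ge kN^3/32\ge e^2\nu(\D)/64$.
\end{proof}

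\section{Related work}\label{sec:related}

The learning task, the behavioural equivalence domain and our two running examples come from Bolander, Gierasimczuk and Occhipinti Liberman~\cite{BGO}, who extended earlier work on fully observable actions~\cite{BG}. Theorem~\ref{thm:main} yields their Theorem~2 by expanding the output, and it replaces their assumption on trace length by the weakest possible one for each domain. Gierasimczuk and de Jongh~\cite{GdJ} studied minimal DFTTs and introduced \emph{fastest learners}, which answer as soon as the data leave only one possibility. Theorem~\ref{thm:main}(b) says that our learner is fastest on the samples $A^{\le L}$. The least size of a DFTT is a prefix-closed variant of the size of a smallest teaching set~\cite{GK}. Other work on learning actions under partial observability includes~\cite{AC,GJG}; it addresses the recovery of action descriptions under different assumptions on observations.

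A domain is a Moore machine, and a DFTT is a complete test suite for the class of domains over $P$. Linear bounds on the length of distinguishing experiments, and combination locks, go back to Moore~\cite{Moore}. Trakhtenbrot and Barzdin~\cite{TB} reconstruct a machine from all words up to a length governed by its degrees of accessibility and distinguishability. The two summands in our definition of $\lambda$ play similar roles, but the first also accounts for the hidden states that a competing domain could have.

The closest earlier construction is the W-method of Vasilevskii~\cite{Vas} and Chow~\cite{Chow}, which concatenates access words, all words up to a fixed length, and separating words. Our sample has the same three parts, with the middle part cut off by a matching condition. Claim~1 in Lemma~\ref{lem:sound} adapts the state-counting argument of that literature (see, e.g.,~\cite{PY}). Building a hypothesis from pairwise distinguished words goes back at least to Gold~\cite{Gold}, and our formulation through apartness follows~\cite{Lsharp}. Vaandrager and Melse~\cite{VM} give an efficiently checkable sufficient condition for completeness in terms of apartness, which our final test resembles. Test suites have also been designed for other classes of faults~\cite{KPY,KJR} and for other kinds of automata~\cite{KKMR}.

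What we add to this line of work is the core as the appropriate cut-off for domains over $P$, and the proof that it is necessary for every domain. This gives the exact depth $\lambda(\D)$ and, through the count in Lemma~\ref{lem:count}, the lower bound $\nu(\D)$. We are not aware of earlier results of this form.

Finally, computing the sets $I(q)$ is an instance of R\'egin's filtering of all-different constraints by matching~\cite{Regin}. Our contribution there is to identify these sets with implicit knowledge. Proposition~\ref{prop:huge} transfers to domains the method of~\cite{BBKM}.

\section{Final remarks and future work}\label{sec:final}

\paragraph{Exact sample size} The least depth of a DFTT is now known for every domain. For $e>0$, we have determined the least size only up to a factor $1+e(e+1)/2$. Proposition~\ref{prop:sharp} shows that a factor of this order is needed in a comparison with $\nu(\D)$. It does not exclude an efficient construction that comes closer to the true optimum.

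\paragraph{Counting executed actions} Our measure of size counts a shared prefix once. If each trace is executed from the initial state, then $X_\D$ can be collected with at most $(e+1)\nu(\D)$ traces of length at most $\lambda(\D)$. Any DFTT requires at least $\nu(\D)-1$ executed actions. We have not determined the optimum for this measure.

\paragraph{Choosing one's own experiments} An agent that can restart the domain may try all words of length $L=0,1,2,\dots$ and run Algorithm~\ref{alg} after each round. It stops exactly at $L=\lambda(\D)$. The small sample $X_\D$, on the other hand, is selected by a teacher who knows $\D$, and we do not claim that an agent can find it at comparable cost. Nor do we claim that the algorithm answers on every DFTT. Finding a smallest machine consistent with an arbitrary sample is NP-hard~\cite{Gold}, even for very restricted sets of traces~\cite{DYS}.

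\paragraph{Richer domains} Our arguments use determinism and the truthfulness of observations. It remains to be seen what should replace the core when actions are non-deterministic, or when several agents observe the same domain.

\end{document}
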